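# Branch-and-Bound for the Steiner Forest Problem Must Guess the Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact Steiner forest algorithm of Schmidt, Zey and Margot lets an integer program decide which of the $K$ terminal sets share a tree. We show that, in the worst case, this saves nothing over trying all partitions of the terminal sets. On an instance of polynomial size without Steiner nodes, every branch-and-bound tree for their formulation has at least $B_K$ leaves, where $B_K$ is the Bell number. We then determine how much a stronger formulation can help. Consider a cost-independent extended formulation with $S$ inequalities and polynomially many variables that describe the partition, and let $\theta=K/\log(SK)$. For fixed $\varepsilon>0$ and large $\theta$, proving optimality requires $\theta^{(1-\varepsilon)K}$ leaves in the worst case. The exponent is tight for instances without Steiner nodes. Both lower bounds allow branching on single edge or arc variables and on arbitrary disjunctions in the partition variables.

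**Keywords and phrases** Steiner forest, branch-and-bound, extended formulations, lower bounds

## 1 Introduction

In the Steiner forest problem we are given a graph with edge costs and $K$ terminal sets, and we look for a cheapest forest that connects each set. A solution makes two decisions: which terminal sets share a tree, and what these trees look like. Trying all possibilities for the first decision leads to $B_K=K^{(1-o(1))K}$ cases, where the Bell number $B_K$ counts the partitions of a $K$-element set.

Magnanti and Raghavan [14] avoid this enumeration by making the partition a part of their integer program. Schmidt, Zey and Margot [20] develop the idea into a stronger cut-based relaxation $\mathfrak L^{sedc}$ with explicit partition variables. Their branch-and-bound (B&B) algorithm solves most of their benchmark instances without branching. This raises two questions. How much of the enumeration does their formulation save in the worst case? How much could a better formulation save?

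To separate these questions from the hardness of the Steiner tree problem, we study *spanning instances*, in which every node is a terminal. Once the partition is known, such an instance is solved by minimum spanning tree computations. Dynamic programming over the subsets of terminal sets finds the best partition in $3^K n^{O(1)}$ time, where $n$ is the number of nodes.

| formulation | worst-case number of B&B leaves |
|---|---|
| $\mathfrak L^{sedc}$ of [20] | at least $B_K$ |
| $\mathfrak L^{sedc}$ with $K$ further indegree constraints | exactly $B_K$ |
| any formulation of polynomial size | at least $B_K^{1-\varepsilon}$ |
| any formulation of size $S$ | at least $\theta^{(1-\varepsilon)K}$ |
| a suitable formulation of size $Sn^{O(1)}$ | at most $\theta^{(1+\varepsilon)K}$ |
| dynamic programming formulation of size $3^Kn^{O(1)}$ | 1 |

■ **Figure 1** Tree sizes on spanning instances in the model of Section 2. Formulations are independent of the costs and have $K^{O(1)}$ partition variables. Here $\varepsilon>0$ is fixed and $\theta=K/\log(SK)$ is sufficiently large.

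**Our contribution.** We construct a spanning instance with $O(K^8)$ nodes on which the algorithm of [20] needs one leaf for every partition (Theorem 3). This holds for every numbering of the terminal sets, every choice of roots and every branching rule, even if the optimum value is known from the start.

Our main result, Theorem 7, shows that the difficulty is not caused by a missing polynomial-size family of inequalities. We may replace $\mathfrak L^{sedc}$ by any extended formulation with $S$ inequalities that is chosen before the costs, and encode the partition by any $K^{O(1)}$ variables. There are still costs that require $\theta^{(1-\varepsilon)K}$ leaves. In particular, formulations of size $2^{o(K)}$ need $2^{\omega(K)}$ leaves, whereas one of size $2^{O(K)}n^{O(1)}$ needs no branching. Theorem 8 gives a matching upper bound. Figure 1 summarizes the results.

The lower bounds are unconditional and concern proofs of exact optimality. The tree may branch on single edge or arc variables and on arbitrary disjunctions in the partition variables. General disjunctions in the edge variables are not covered.

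**Related work.** Previous worst-case results on this type of formulation concern the root node. The journal version of [20] gives an example with integrality gap $3/2$ [21]. Byrka, Grandoni and Traub [2] prove the same lower bound for a closely related relaxation, whose gap was recently shown to be below 2 [13, 23]. In their example, the flow of one demand splits over the terminals of other demands and serves them partially at no cost. Our gadget in Section 3 uses the same effect. We know of no earlier superexponential bound in $K$ on the tree size for Steiner forest.

Exponential lower bounds for branching on single variables go back to Jeroslow [12] and Chvátal [4]. General disjunctions are treated in [5, 6, 10]. The closest work to Theorem 3 is by Dey and Shah [7], who prove an exponential bound for lot-sizing by showing that midpoints of integer solutions cannot be pruned. We borrow their midpoint argument. All these results concern particular formulations.

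Bounds for arbitrary mixed-integer formulations appear in [3, 11, 19]. They count integer variables, which are fixed before the costs are known. A B&B tree can adapt to the costs, and this is the main obstacle in Theorem 7. Our proof uses Yannakakis' slack factorizations [22], a polynomial in an intersection size as in [9], and a separating hyperplane as in [18]. As in asymmetric communication complexity [17], we make one input, the cost vector, much longer than the other.

**Notation.** Let $[K]=\{1,\dots,K\}$, and let $\log$ have base 2. Each edge $\{u,v\}$ of $G=(V,E)$ gives two arcs $(u,v)$ and $(v,u)$. The arcs leaving and entering $X\subseteq V$ form the sets $\delta^+(X)$ and $\delta^-(X)$. We write $y(I)=\sum_{a\in I}y_a$.

**The Steiner forest problem.** Throughout, the terminal sets $T^1,\dots,T^K$ partition $V$, each has at least two nodes, and $K\ge2$. The costs $c$ are non-negative integers and $\mathrm{OPT}$ is the optimum value. For $U\subseteq[K]$ let $V(U)=\bigcup_{k\in U}T^k$. A feasible forest induces a partition of $[K]$ into *blocks*, one for each tree.

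## 2 Branching on the components of a forest

We first recall the formulation of [20]. Fix a root $r^k\in T^k$ for each $k$. In a feasible forest, orient each tree away from $r^k$, where $k$ is the smallest index in its block. The vector $x$ marks the edges of the forest, $y$ marks its arcs, and $y^k$ marks the arcs of the tree rooted at $r^k$. For $k\le\ell$, we have $z_{k\ell}=1$ if this tree contains $T^\ell$, and $z_{k\ell}=0$ otherwise. The relaxation $\mathfrak L^{sedc}$ consists of all vectors with entries in $[0,1]$ that satisfy

$$y^k(\delta^+(X))\ge z_{k\ell}\qquad \forall k\le \ell,\ \forall X\subseteq V:\ r^k\in X,\ T^\ell\not\subseteq X, \tag{1a}$$

$$\sum_{j\le \ell}z_{j\ell}=1,\qquad z_{kk}\ge z_{k\ell}\qquad\forall k\le\ell, \tag{1b}$$

$$y\ge\sum_k y^k,\qquad y_{uv}+y_{vu}\le x_{uv}\qquad\forall\{u,v\}\in E, \tag{1c}$$

$$y(\delta^-(v))\le1\quad\forall v\in V,\qquad y^k(\delta^-(v))=0\quad\forall \ell<k,\ v\in T^\ell. \tag{1d}$$

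Let $\mathfrak L^+$ arise from $\mathfrak L^{sedc}$ by adding the valid inequalities

$$y(\delta^-(r^k))\le 1-z_{kk}\qquad\forall k\in[K]. \tag{2}$$

Replacing cuts by flows gives descriptions of polynomial size for both relaxations. The purpose of (2) is to make the relaxation exact on a block once that block is known.

► **Lemma 1.** *Let $(x,y,z)\in\mathfrak L^+$ and $k\in[K]$. Suppose that $z_{k\ell}\in\{0,1\}$ for all $\ell\ge k$ and that $U=\{\ell: z_{k\ell}=1\}$ is non-empty. Then $x$ dominates a convex combination of spanning trees of $G[V(U)]$.*

**Proof.** By (1b) we have $k\in U$. For $v\in T^\ell$, constraint (1a) gives $y^j(\delta^-(v))\ge z_{j\ell}$ for all $j\le\ell$ with $r^j\neq v$. These lower bounds add up to the upper bound on $y(\delta^-(v))$ from (1d) or (2). Hence $y^k$ enters no node outside $V(U)$.

Thus, for every $X\subsetneq V(U)$ that contains $r^k$, the arcs from $X$ to $V(U)\setminus X$ have $y^k$-value at least 1. By Edmonds' theorem [8], a non-negative vector with this property dominates a convex combination of spanning arborescences of $G[V(U)]$. The claim follows from (1c). ◀

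**General formulations.** Fix the graph, the terminal sets, their numbering and their roots. A *formulation of size $S$* is a polyhedron $Q$, described by at most $S$ inequalities and any number of equations, together with a point $q(F)\in Q$ for every feasible forest $F$. It has three kinds of variables.

- The *edge variables* $x,y,y^k$ take the values described above in $q(F)$. A formulation that does not need $y$ or $y^k$ leaves them unconstrained.
- The *partition variables* form a vector $w$ whose value in $q(F)$ depends only on the partition induced by $F$.
- All other variables are continuous and arbitrary.

For $\mathfrak L^{sedc}$ and $\mathfrak L^+$ we have $w=z$. Another choice would be to record, for every two or three terminal sets, whether they share a tree. A fixed pool of cutting planes counts as a part of $Q$.

**B&B trees.** A leaf $L$ consists of *fixings* of some edge variables to 0 or 1 and a constraint $w\in\mathcal C_L$ with a convex set $\mathcal C_L$. We use only two properties of a finished B&B tree for the costs $c$.

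1. For every feasible forest $F$, the point $q(F)$ satisfies the constraints of some leaf. We say that $F$ *lies in* this leaf.
2. Every point of $Q$ that satisfies the constraints of a leaf has $c^Tx>\mathrm{OPT}-1$.

This covers branching on single edge variables, arbitrary disjunctions in $w$, locally valid cuts in $w$, and rounding up the LP bound.

Both lower bounds count leaves in the same way. Let $\mathcal P$ be a set of partitions. For each $\Pi\in\mathcal P$, fix a distribution on feasible forests that induce $\Pi$. These forests need not be optimum. Let $p_L(\Pi)$ be the probability that the random forest lies in $L$.

► **Lemma 2.** *If every leaf $L$ has at most $h$ partitions $\Pi\in\mathcal P$ with $p_L(\Pi)\ge\tau$, then there are at least $|\mathcal P|/(h+\tau|\mathcal P|)$ leaves.*

**Proof.** We have $\sum_Lp_L(\Pi)\ge1$ for every $\Pi$ and $\sum_\Pi p_L(\Pi)\le h+\tau|\mathcal P|$ for every $L$. ◀

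## 3 An instance that forces complete enumeration

In our first instance every partition is optimum, but the relaxation saves cost at the midpoint of any two partitions. We repeat the gadget many times so that fixing edge variables cannot destroy the saving.

Let $\kappa=K(K+1)+1$ and $R=16\kappa^3$. There is a *hub* $h_k\in T^k$ for each $k\in[K]$. In addition there are $R$ *copies*. Each copy contains, for every $j\in[K]$, two nodes $a_j,a'_j\in T^j$ and a node $b_{jk}\in T^k$ for every $k\ne j$. The graph is complete. The following edges are *cheap* and cost $\alpha=RK$:

- the edges from a hub to another hub or to a node $a_j$ or $a'_j$;
- within each copy, the edges $\{a_j,b_{jk}\}$, $\{a'_j,b_{jk}\}$ and $\{b_{jk},b_{jk'}\}$.

All other edges cost $\alpha+1$.

Consider a non-empty $U\subseteq[K]$. The cheap edges split $V(U)$ into $1+R(K-|U|)$ components: one contains the hubs, and each copy has a component $\{b_{jk}:k\in U\}$ for every $j\notin U$. A minimum spanning tree of $G[V(U)]$ therefore costs

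$$\alpha(|V(U)|-1)+R(K-|U|)=\alpha|V(U)|-R|U|.$$

Summing over the blocks, we see that every partition has the same value $\mathrm{OPT}=\alpha n-RK$.

► **Theorem 3.** *On this instance, for every numbering of the terminal sets and every choice of roots, every B&B tree for $\mathfrak L^{sedc}$ or $\mathfrak L^+$ has at least $B_K$ leaves. Conversely, on every spanning instance, $\mathfrak L^+$ has a B&B tree with at most $B_K$ leaves.*

**Proof.** For the upper bound, process $\ell=2,\dots,K$ in order and branch on the variables $z_{k\ell}$ with $k<\ell$ and $z_{kk}=1$ until $T^\ell$ is assigned. By (1b) this gives one leaf per partition, and Lemma 1 bounds each leaf by $\mathrm{OPT}$.

For the lower bound it suffices to treat $\mathfrak L^+$. The instance is symmetric in the terminal sets, so the numbering is irrelevant.

*Random forests.* Given a partition $\Pi$, do the following for each block $U$ with smallest index $k$. Join $h_k$ to the other hubs of $U$. Independently for each copy, add a uniformly random spanning tree on $h_k$ and the nodes of $V(U)$ in that copy. This tree is oriented away from $r^k$ if $r^k$ lies in the copy, and away from $h_k$ otherwise.

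The *variables of a copy* are the edge variables on edges inside the copy or between the copy and the hubs. They depend only on the trees chosen for that copy. All remaining variables are determined by $\Pi$.

A uniform spanning tree of a complete graph on $s$ nodes contains each edge with probability $2/s$. If neither end is the root, both directions are equally likely. Here $4\le s\le\kappa$, so each variable of a copy equals 1 with probability either 0 or in $[1/\kappa,1/2]$.

Fix a leaf $L$. Call a copy *tied* for $\Pi$ if its variables violate a fixing of $L$ with positive probability. This probability is then at least $1/\kappa$. By independence, $p_L(\Pi)\ge B_K^{-2}$ implies that at most $2\kappa\ln B_K\le2\kappa^2$ copies are tied.

*The midpoint.* Suppose that two different partitions $\Pi,\Pi'$ both have $p_L\ge B_K^{-2}$. Call a copy *free* if it contains no root and is tied for neither partition. At most $4\kappa^2+K\le5\kappa^2$ copies are not free.

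Take forests $F$ and $F'$ in $L$ from the two distributions. In each free copy, replace the tree of each block $U$, with smallest index $k$, as follows.

- For $j\in U$, attach $a_j$ and $a'_j$ to $h_k$, and attach the nodes $b_{jk'}$ of the block to $a_j$.
- For $j\notin U$, attach $b_{jk}$ to $h_k$, and attach the other nodes $b_{jk'}$ of the block to $b_{jk}$.

Both forests still lie in $L$. A new tree has exactly $K-|U|$ edges that are not cheap, and each copy contributes fewer than $\kappa$ edges to a forest. Hence both forests cost at most $\mathrm{OPT}+5\kappa^3$. Their midpoint lies in $\mathfrak L^+$ and satisfies the constraints of $L$.

*The saving.* Let $j$ be the smallest index that is assigned to different roots in $\Pi$ and $\Pi'$. By symmetry, assume that these roots have indices $k<k'$, respectively. Then $k<j$. By the choice of $j$, the index $k$ is the smallest one of its block in both partitions. This block contains $j$ in $\Pi$ but not in $\Pi'$.

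In every free copy, the midpoint therefore has $y^k$-value $1/2$ on the arcs

$$(h_k,a_j),\quad (h_k,a'_j),\quad (a_j,b_{jk}),\quad (h_k,b_{jk}),$$

and it does not use the edge $\{a'_j,b_{jk}\}$. In every free copy, move the value $1/2$ from $(h_k,b_{jk})$ to $(a'_j,b_{jk})$, in each of $y^k$, $y$ and $x$.

No indegree changes, and (1b), (1c), (1d) and (2) remain satisfied. A cut can lose $y^k$-capacity only if it separates $h_k$ from one of the affected nodes $b_{jk}$. Such a cut still has capacity at least 1, because of the two paths through $a_j$ and $a'_j$. Thus (1a) holds.

Every variable that we changed is non-constant in the distribution for $\Pi$. It is not fixed in $L$, since otherwise its copy would be tied. The new point thus satisfies the constraints of $L$, and its cost is at most

$$\mathrm{OPT}+5\kappa^3-\tfrac12(R-5\kappa^2)\le\mathrm{OPT}-1,$$

a contradiction. Lemma 2 with $h=1$ now gives at least $B_K/(1+1/B_K)>B_K-1$ leaves. ◀

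## 4 A lower bound for all cost-independent formulations

A better formulation could cut off the points used above. To defeat all formulations, we hide random tables in the costs. We show that the relevant part of any leaf has a description much shorter than the tables, which permits a union bound over all possible leaves.

**The graph.** Fix integers $t,g\ge2$ and $d,D\ge1$. Let $m=dg$, let $K\ge t(m+1)$, and let $R=6500DK^8$. There are $t$ terminal sets called *centers* and $tm$ terminal sets called *items*. Each remaining terminal set is an isolated edge of cost 0. Let $n_0$ be the number of nodes in centers and items.

The items form $m$ *rows* of $t$ items, and the rows form $g$ *bands* of $d$ rows. A *word* consists of one item from each row of a band. A *pattern* is a union of one, two or three words from different bands.

Item $\ell$ has two nodes $v_\ell,v'_\ell$. Center $i$ has the following nodes, and there are no further edges:

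- a *hub* $h_i$, adjacent to both nodes of every item;
- for each row a *guard*, adjacent to $v_\ell$ for all items $\ell$ of the row;
- for each pattern $J$, a set of $R$ *probes*, each adjacent to $h_i$ and to $v_\ell$ for all items $\ell\notin J$ whose row meets $J$.

An *assignment* $\sigma$ distributes the items so that each center $i$ receives a set $\sigma(i)$ with exactly one item from each row. We also view $\sigma(i)$ as a set of $g$ words, and $\sigma$ as a partition. There are $A=(t!)^m$ assignments.

A *standard forest* for $\sigma$ attaches the item nodes of $\sigma(i)$ to $h_i$ and each guard of $i$ to its unique neighbor in $\sigma(i)$. Each probe of $i$ *chooses* one neighbor, either $h_i$ or a node $v_\ell$ with $\ell\in\sigma(i)$. A probe has at most $K$ choices. It has to choose the hub exactly if its pattern is contained in $\sigma(i)$.

**The costs.** Every center *marks* every word independently with probability $1/g$. All edges between nodes of centers and items cost $M=Rtg^2$, except that the edge from a probe to $h_i$ carries a surcharge of

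- 1 if its pattern is a single word marked by $i$;
- 2 if its pattern has two words that are not both marked by $i$;
- 6 if its pattern has three words that are all marked by $i$.

Let $N_i(\sigma)$ be the number of words in $\sigma(i)$ that are marked by $i$. With $N=N_i(\sigma)$, the unavoidable surcharge at center $i$ is $R$ times

$$N+2\left(\tbinom g2-\tbinom N2\right)+6\tbinom N3=g(g-1)+f(N),\qquad f(N):=N(N-2)^2 .$$

Hence the cheapest forest that induces $\sigma$ is standard and costs

$$\beta+R\sum_{i}f(N_i(\sigma)),\qquad \beta:=M(n_0-t)+Rtg(g-1). \tag{3}$$

Apart from the isolated edges, every tree of a feasible forest contains a center. If there are fewer than $t$ such trees, the cost is at least $M(n_0-t+1)\ge\beta$. If there are $t$, the guards force the partition to be an assignment. Call $\sigma$ *clean* if $N_i(\sigma)=0$ for all $i$. We conclude that $\mathrm{OPT}=\beta$ whenever a clean assignment exists.

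**Summarizing a leaf.** Fix a formulation of size $S$ for this graph with at most $D$ partition variables. Let $s_j(F)\ge0$ be the slack of $q(F)$ in its $j$-th inequality. Define $p_L(\sigma)$ by letting all probes choose uniformly and independently.

We say that $\sigma$ *uses* the triple $(k,i,\ell)$ if $\ell\in\sigma(i)$ and $k$ is the smallest index in the block of center $i$. A probe is a leaf of a standard forest. If it is not a root, the variables on its edges depend only on its choice and on this index $k$, and its choice affects no other edge variable.

A *summary* $\Sigma$ consists of

- a set $\Gamma$ of triples;
- a set $Y$ of at most $2K^6$ probes that includes all probes that are roots;
- fixings of variables on edges that meet no probe outside $Y$;
- a set $\mathcal E$ of at most $D+1$ assignments.

Let $\mathcal A(\Sigma)$ be the set of assignments $\sigma$ with three properties: $\sigma$ uses only triples in $\Gamma$; the probes in $Y$ can choose so that the fixings hold; and $w(\sigma)$ is an affine combination of the points $w(\sigma')$, $\sigma'\in\mathcal E$, with coefficients in $[-1,1]$.

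For $\sigma\in\mathcal A(\Sigma)$ we define a standard forest $F^\Sigma_\sigma$. The probes in $Y$ make the lexicographically first choice that satisfies the fixings. Every other probe chooses its first available item, or the hub if there is none. Neither $\mathcal A(\Sigma)$ nor $F^\Sigma_\sigma$ depends on the marks.

There are at most $K^3$ triples and at most $tR(gt^d)^3=\exp(O(K+\log D))$ probes. Given $Y$, the fixings concern $O(K^7)$ edges with $2K+3$ variables each. Finally, $\ln A\le K^2$. Hence there are $\exp(O(DK^8))$ summaries, with an absolute constant in the exponent.

► **Lemma 4.** *Fix any marks and a leaf $L$ of a B&B tree for the resulting costs. Let $H$ be the set of clean assignments with $p_L(\sigma)\ge1/A$, and assume $H\neq\emptyset$. Then there are a summary $\Sigma$ with $H\subseteq\mathcal A(\Sigma)$ and multipliers $\mu_j\ge0$ such that*

$$\Big|\sum_j\mu_js_j(F^\Sigma_\sigma)-\sum_if(N_i(\sigma))\Big|\le\frac1{100g^2}\qquad\forall\sigma\in\mathcal A(\Sigma).$$

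**Proof.** Call a non-root probe *tied* for $\sigma$ if one of its choices violates a fixing of $L$ on one of its edges. Each tied probe contributes a factor of at most $1-1/K$ to $p_L(\sigma)$. Thus at most $K\ln A\le K^3$ probes are tied for any $\sigma\in H$.

Let $\Gamma$ be the set of triples used by members of $H$, and select a *witness* in $H$ for each triple. Let $Y$ contain the probes that are roots or are tied for a witness. Then $|Y|\le K^6+K$. Record the fixings of $L$ on all edges that meet no probe outside $Y$.

Choose $\mathcal E\subseteq H$ so that $w(\mathcal E)$ is the vertex set of a simplex of maximum volume in the affine hull of $w(H)$, as for barycentric spanners [1]. By Cramer's rule, all points of $w(H)$ have barycentric coordinates in $[-1,1]$. This defines a summary $\Sigma$ with $H\subseteq\mathcal A(\Sigma)$.

We claim that every $F^\Sigma_\sigma$ satisfies *all* fixings of $L$. Only the edges at a probe outside $Y$ need to be checked. Let the probe belong to center $i$. Take a triple $(k,i,\ell)$ used by $\sigma$, where $\ell$ is the item chosen by the probe if it chooses an item. The same choice is available under the witness of this triple, and it gives the same values to the variables at the probe. The probe is not tied for the witness, so the claim follows.

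Let $Q_L$ be the set of points of $Q$ that satisfy the fixings of $L$. Let $w^*$ be the average of $w(\mathcal E)$. By convexity, $w^*\in\mathcal C_L$. The set $\{q\in Q_L:w=w^*\}$ contains the average of the points $q(F^\Sigma_\sigma)$, $\sigma\in\mathcal E$, and all its points cost more than $\mathrm{OPT}-1=\beta-1$. By LP duality, there are $\mu'_j\ge0$ and an affine function $\lambda$ with $\lambda(w^*)\ge0$ such that

$$c(F)-\beta+1=\lambda(w(F))+\sum_j\mu'_js_j(F) \tag{4}$$

for all forests with $q(F)\in Q_L$. This includes every $F^\Sigma_\sigma$, whether or not $w(\sigma)\in\mathcal C_L$.

In $F^\Sigma_\sigma$, only the probes in $Y$ can pay an avoidable surcharge. By (3), the left-hand side of (4) exceeds $R\sum_if(N_i(\sigma))$ by a value in $[0,\nu]$, where $\nu=6|Y|+1\le13K^6$.

The members of $\mathcal E$ are clean, so the values of $\lambda$ on $w(\mathcal E)$ are at most $\nu$. Their average is non-negative. Their absolute values therefore add up to at most $2(D+1)\nu$, and hence $|\lambda(w(\sigma))|\le2(D+1)\nu$ for all $\sigma\in\mathcal A(\Sigma)$. With $\mu_j=\mu'_j/R$, the error in the lemma is at most

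$$(2D+3)\nu/R\le65DK^6/R=1/(100K^2)\le1/(100g^2).\qquad◀$$

**Few slacks cannot approximate the costs.** The next lemma uses that $f(1)=1$ and $f(0)=f(2)=0$. If a set of words can still end up with exactly one mark, then a single undecided word gives it a fair chance to become a zero of $f$.

We need McDiarmid's inequality [16]. If changing the $v$-th of several independent random variables changes a function by at most $b_v$, then the function exceeds its mean by more than $\Delta$ with probability at most $\exp(-2\Delta^2/\sum_vb_v^2)$. The same holds for deviations below the mean.

► **Lemma 5.** *Let $g\ge2$ and $S,P,\Lambda\ge1$. Let $\mathcal H$ be a family of at most $e^\Lambda$ sets of $g$ words each, and let $\varphi_1,\dots,\varphi_S:\mathcal H\to\mathbb R_{\ge0}$. Mark each word independently with probability $1/g$, and let $N(u)$ count the marked words in $u$. With probability at least $1-(S+1)\exp(-P/(10^6g^{11}))$, the following holds.*

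*If some non-negative combination $\psi$ of the $\varphi_j$ satisfies $|\psi(u)-f(N(u))|\le1/(100g^2)$ for all $u\in\mathcal H$, then at most $16gS(3g\Lambda P^2)^g$ members of $\mathcal H$ have $N(u)=0$.*

**Proof.** Let $Z=(3g\Lambda P^2)^g$ and $\eta=1/(100g^4)$. Given non-negative weights on a family, call a word *frequent* if the members containing it carry more than a $1/P$ fraction of the total weight. At most $gP$ words are frequent.

*Inspecting words.* Start with $\mathcal H'=\mathcal H$. As long as some uninspected word is frequent for unit weights on $\mathcal H'$, inspect the first such word. If it is marked, delete all members that contain it. A deletion multiplies $|\mathcal H'|$ by at most $1-1/P$. Thus we meet at most $P\Lambda+1$ non-empty families and inspect at most $gP(P\Lambda+1)$ words.

Condition on the outcome. The uninspected marks are still independent with their original distribution. The final family $\mathcal H'$ contains every member with $N(u)=0$, and none of its members contains an inspected marked word.

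*Concentration.* Let $\varphi\ge0$ be a weight function on $\mathcal H'$ with total weight $\Phi$. Condition in addition on the marks of its frequent words. Call a word *open* if it is neither inspected nor frequent for $\varphi$. At most $gP(P\Lambda+2)\le3g\Lambda P^2$ words are not open, so at most $Z$ members contain no open word. For any other member, the probability that none of its open words is marked is at least $1/4$. The probability that exactly one is marked is at least $1/(4g)$.

Let $\omega$ be a function with values in an interval of length $5g$. The mark of an open word $v$ changes $\sum_u\varphi(u)\omega(N(u))$ by at most $5g\Phi_v$, where $\Phi_v$ is the weight of the members containing $v$. We have $\Phi_v\le\Phi/P$ and $\sum_v\Phi_v\le g\Phi$. Hence the sum deviates from its conditional mean by more than $\eta\Phi$ in a given direction with probability at most

$$\exp\big(-2\eta^2P/(25g^3)\big)\le\exp\big(-P/(10^6g^{11})\big).$$

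We apply this bound $S+1$ times. First take unit weights and let $\omega$ indicate $N=1$. The number $n_1$ of members of $\mathcal H'$ with exactly one mark then satisfies

$$n_1\ge\frac{|\mathcal H'|-Z}{4g}-\eta|\mathcal H'|. \tag{5}$$

Next take the weights $\varphi_j$, and set $\omega(1)=1$, $\omega(0)=\omega(2)=-4g$ and $\omega(N)=0$ for $N\ge3$. For a member with an open word, the conditional mean of $\omega(N(u))$ is at most 0. Indeed, if its other words carry no mark, then $N(u)=0$ has probability at least $1/4$. If they carry one mark, then $N(u)=2$ has probability at least $1/(4g)$. If they carry more, then $N(u)=1$ is impossible. With $\max\emptyset=0$, we obtain

$$\sum_{u\in\mathcal H'}\varphi_j(u)\omega(N(u))\le Z\max_{u\in\mathcal H':N(u)=1}\varphi_j(u)+\eta\sum_{u\in\mathcal H'}\varphi_j(u). \tag{6}$$

*Combining the bounds.* Assume that (5) and all inequalities (6) hold, and let $\psi=\sum_j\mu_j\varphi_j$ be as in the statement. Then $\psi\le g^3$, and $\mu_j\varphi_j(u)\le2$ whenever $N(u)=1$. The approximation guarantee and (6) give

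$$n_1-\frac{|\mathcal H'|}{25g}\le\sum_{u\in\mathcal H'}\psi(u)\omega(N(u))\le2SZ+\frac{|\mathcal H'|}{100g}.$$

Together with (5), this yields $0.19\,|\mathcal H'|/g\le3SZ$. Thus $|\mathcal H'|\le16gSZ$. ◀

We can now count the leaves.

► **Lemma 6.** *There is an absolute constant $\gamma$ with the following property. For every formulation of the above graph with size $S$, where $1\le S\le2^K$, and with at most $D$ partition variables, there are marks for which every B&B tree has at least*

$$\left(\frac{(t/e)^m}{S\,(KD)^{\gamma g}}\right)^{t}$$

*leaves.*

**Proof.** Consider a summary $\Sigma$ and a center $i$, and condition on the marks of all other centers. Let

$$\mathcal H=\{\sigma(i):\ \sigma\in\mathcal A(\Sigma),\ N_{i'}(\sigma)=0\text{ for all }i'\ne i\}.$$

For each $u\in\mathcal H$, take the first such assignment $\sigma$ with $\sigma(i)=u$ and set $\varphi_j(u)=s_j(F^\Sigma_\sigma)$. These data do not depend on the marks of center $i$, and $|\mathcal H|\le t^m\le e^K$.

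Apply Lemma 5 with $\Lambda=K$ and $P=\gamma_0DK^{19}$. There are $\exp(O(DK^8))$ pairs $(\Sigma,i)$. If the absolute constant $\gamma_0$ is large enough, the probability that the conclusion fails for some pair is less than $4^{-t}/2$.

The expected fraction of clean assignments is $(1-1/g)^{gt}\ge4^{-t}$. The fraction is therefore at least $4^{-t}/2$ with probability at least $4^{-t}/2$. Fix marks for which this happens and for which the conclusion of Lemma 5 holds for all pairs.

Let $L$ be a leaf of any B&B tree, and let $H$ be as in Lemma 4. If $H\ne\emptyset$, that lemma provides a summary $\Sigma$ and, for every center $i$, a combination $\psi$ as required by Lemma 5. Here we use that all other centers contribute $f(0)=0$. Consequently, as $\sigma$ ranges over $H$, the set $\sigma(i)$ takes at most $h=16gS(3gKP^2)^g$ values. Hence $|H|\le h^t$.

Apply Lemma 2 to the clean assignments with $\tau=1/A$. Since $A\ge(t/e)^{tm}$ and $t\ge2$, the number of leaves is at least

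$$\frac{4^{-t}A/2}{h^t+1}\ge\left(\frac{(t/e)^m}{8h}\right)^t .$$

Finally, $8h\le S(KD)^{\gamma g}$ for an absolute constant $\gamma$. ◀

► **Theorem 7.** *For every $\varepsilon\in(0,1)$ and every integer $a\ge1$ there are constants $\theta_0$ and $C$ such that the following holds. Let $K\ge2$ and $S\ge1$ be integers with $\theta:=K/\log(SK)\ge\theta_0$. Then there is a graph with at most $K^C$ nodes, partitioned into $K$ terminal sets, with the following property.*

*For every formulation of size $S$ with at most $K^a$ partition variables, there are integer costs in $[0,K^C]$ for which every B&B tree has at least $\theta^{(1-\varepsilon)K}$ leaves.*

**Proof.** Let $\xi=\varepsilon/6$, $D=K^a$ and $b=\gamma(a+1)$. Choose

$$t=\lfloor\theta\rfloor,\qquad d=\left\lceil\frac{b\log K}{\xi\log t}\right\rceil,\qquad g=\left\lfloor\frac{K/t-1}{d}\right\rfloor .$$

Then $t(m+1)\le K$ and $K/t\ge\log(SK)$. For large $\theta_0$ we have $d+1\le\xi\log K\le\xi K/t$. It follows that $m\ge(1-\xi)K/t$ and $g\ge2$.

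Again for large $\theta_0$, we have $e^m\le t^{\xi m}$ and $S\le2^{K/t}\le4^m\le t^{\xi m}$. The choice of $d$ gives $(KD)^{\gamma g}=K^{bg}\le t^{\xi m}$. By Lemma 6, the number of leaves is at least

$$t^{(1-3\xi)mt}\ge t^{(1-4\xi)K}\ge\theta^{(1-\varepsilon)K}.$$

Since $t^d\le K^{1+b/\xi}$, the number of nodes and the costs are bounded by $K^C$ for a constant $C$ that depends only on $\varepsilon$ and $a$. ◀

The constant $C$ does not depend on $S$. For a family of formulations of size $n^{O(1)}$ we may therefore take $S=K^{O(1)}$, so that $\theta=\Omega(K/\log K)$. Applying the theorem with $\varepsilon/2$ gives at least $K^{(1-\varepsilon)K}\ge B_K^{1-\varepsilon}$ leaves for large $K$.

### 4.1 A matching formulation

The exponent in Theorem 7 cannot be increased on spanning instances. We strengthen $\mathfrak L^+$ so that it is exact on every small union of blocks.

► **Theorem 8.** *Let $t\ge1$ be real. Every feasible spanning instance has a cost-independent formulation of size $(3et)^{K/t}n^{O(1)}$ with partition variables $z$ such that, for all costs, some B&B tree has at most $(12t)^K$ leaves. The tree branches only on sums of $z$ variables.*

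**Proof.** For non-empty $W\subseteq[K]$, let $\mathfrak F_W$ be the convex hull of the feasible forests of the instance induced by $V(W)$. It has an extended formulation of size $3^{|W|}n^{O(1)}$, obtained from the dynamic program in the standard way. Send one unit of flow from $\emptyset$ to $W$ along arcs $(W',W'\cup U)$, where $\emptyset\neq U\subseteq W\setminus W'$ and $G[V(U)]$ is connected. For each arc, take a polynomial-size formulation of the spanning tree polytope of $G[V(U)]$ [15], scaled by the flow on the arc. Add up the resulting edge vectors. Path decomposition shows that this describes $\mathfrak F_W$.

Let $\Delta_W$ be the sum of all $z_{k\ell}$ with exactly one of $k,\ell$ in $W$. For a forest, $\Delta_W=0$ if $W$ is a union of blocks, and $\Delta_W\ge1$ otherwise. For every non-empty $W$ with $|W|\le K/t$, we add to the flow version of $\mathfrak L^+$ a new vector $x^W$ and the valid constraints

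$$x^W\in\mathfrak F_W,\qquad x_{uv}\ge x^W_{uv}-\Delta_W\quad\text{for all edges }\{u,v\}\text{ of }G[V(W)]. \tag{7}$$

If $\mathfrak F_W$ is empty, we add $\Delta_W\ge1$ instead. There are at most $(et)^{K/t}$ such sets $W$, which gives the size bound.

The tree first branches until all *loads* $\sum_\ell z_{k\ell}$ are fixed to integers. The loads add up to $K$, so there are at most $4^K$ outcomes. Put each index with positive load into a group of its own, and keep merging two groups as long as their total load is at most $K/t$. In the end, at most one group has load at most $K/(2t)$. Hence there are at most $2t+1\le3t$ groups. For each $\ell$, branch on which group $I$ has $\sum_{k\in I,\,k\le\ell}z_{k\ell}=1$. This gives at most $4^K(3t)^K$ leaves.

Consider a feasible point in a leaf. Let $W$ be the set of indices assigned to a group $I$, so that $|W|$ is the load of $I$. By (1b), every $k\in I$ has $z_{kk}>0$ and thus lies in $W$. As this holds for all groups, $\Delta_W=0$.

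If $|W|\le K/t$, then (7) applies. Otherwise $I$ is a singleton and Lemma 1 applies. In both cases, $x$ pays on $G[V(W)]$ at least the cost of a feasible forest for $W$. The sets $W$ partition $[K]$, and so $c^Tx\ge\mathrm{OPT}$. ◀

For large $\theta=K/\log(SK)$, the choice $t=2\theta\log\theta$ gives size $Sn^{O(1)}$ and at most $(24\theta\log\theta)^K\le\theta^{(1+\varepsilon)K}$ leaves. On graphs with $K^{O(1)}$ nodes, the factor $n^{O(1)}$ changes $\theta$ only by a constant factor.

## 5 Conclusion

In the worst case, the formulation of Schmidt, Zey and Margot has to visit every partition of the terminal sets. In our branching model, no cost-independent formulation of polynomial size with $K^{O(1)}$ partition variables reduces the exponent by a constant factor. On spanning instances, a formulation of size $S$ can essentially take care of groups of $\log S$ terminal sets, and the search has to find the groups.

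The relative gaps in our instances tend to zero, so the results do not restrict algorithms that stop at a fixed relative tolerance. It remains open whether a superexponential bound holds in that setting. We also do not know whether general disjunctions in the edge variables allow a formulation of polynomial size to match the $2^{O(K)}n^{O(1)}$ bound of dynamic programming.
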